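\documentclass[10pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\boldsymbol{\mathcal{S}}}
\newcommand{\bN}{\boldsymbol{\mathcal{N}}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
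\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}

\begin{document}

\title[Uniform preconditioners for coupled Darcy, Stokes and Biot systems]{Uniform block preconditioners for coupled isotropic Darcy, Stokes and Biot systems with any number of fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameter-robust preconditioners for multi-physics problems are usually derived one model at a time, because the scalings that suit the subproblems need not be compatible. We give one construction for a class of symmetric saddle point systems in dimension $d=2,3$ that contains the isotropic Darcy, Stokes, Brinkman, Biot and multiple-network equations and their couplings. Any number of fields may interact through semidefinite coefficient matrices. These may jump or degenerate at an exceptional set, which contains the boundaries and interfaces, but must vary by a bounded factor on balls well separated from it. The conditions imposed on that set need only preserve the saddle point structure. The weight of the divergence term in the flux block may be prescribed freely, up to the inverse of the compressibility. For quasi-uniform simplicial meshes and elements with a local Fortin operator, the condition number is bounded independently of the mesh size, the size and contrast of the coefficients, the interface conditions, the number of fields and the geometry. Suppose in addition that the interface terms are local and that the exceptional set satisfies a covering condition of dimension $1+d/3$, as finite unions of Lipschitz hypersurfaces do. Then, for a fixed number of fields, the set-up and each application take $O(h^{-d})$ operations in exact arithmetic, all inner solves included. The main step is a parameter-free splitting of the finite element space that commutes with the divergence.
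\end{abstract}

\maketitle

\section{Introduction}
We consider multi-physics systems built from the mixed Darcy problem
\begin{equation}\label{eq:darcy}
K^{-1}u-\nabla p=f,\qquad \div u=g
\end{equation}
and its viscous and elastic relatives. On each of several subdomains there are vector fields $u=(u_1,\dots,u_m)$ and scalar fields $p=(p_1,\dots,p_n)$ with
\begin{equation}\label{eq:model}
\begin{aligned}
\sD u-\div(\sM\,\varepsilon(u))-\nabla(\sL\div u)-\nabla(\sB^Tp)&=f,\\
\sB\div u-\sC p&=g .
\end{aligned}
\end{equation}
Here $\varepsilon$ is the symmetric gradient, and the coefficients are matrices acting on the field index. They describe drag and inertia ($\sD$), shear and bulk stiffness or viscosity ($\sM$, $\sL$), the mass balances ($\sB$), and storage and exchange ($\sC$). The subdomains are joined by interface conditions. After discretization the coefficient matrix is
\begin{equation}\label{eq:saddle}
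\cA=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\qquad A\ge0,\quad C\ge 0 .
\end{equation}
We have two aims. One is a block-diagonal preconditioner for $\cA$ that is uniform in all the data. The other is to realize both blocks at a cost proportional to the number of unknowns.

Our starting point is a paper of B{\ae}rland, Kuchta, Mardal and Thompson \cite{BKMT}. The usual $H(\div)$ preconditioner for \eqref{eq:darcy} weights the divergence term by $K^{-1}$. They pointed out that this forces a scaling on the pressure which may be wrong for another subproblem sharing that pressure. For constant $K$ they showed that the weight $1$ is also possible, with the pressure block $I+(-K\Delta)^{-1}$, which is the Riesz map of a sum of spaces. This suggests a general question. Given a coupled system and a weight $W$, is there always a uniform and inexpensive preconditioner of the form
\begin{equation}\label{eq:question}
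\begin{bmatrix}(A+B^TWB)^{-1}&0\\0&X\end{bmatrix}?
\end{equation}
Algebraically one may take $X=(C+B(A+B^TWB)^{-1}B^T)^{-1}$, provided that $CWC\le C$; see Lemma~\ref{lem:block}. The difficulty is to approximate the two blocks.

Within operator preconditioning \cite{MW}, such questions have been treated model by model. Robust norms are known for Biot's equations \cite{BKMR}, for several fluid networks \cite{HKLP} and for Biot--Brinkman systems \cite{HKKLMR}. For interface problems we mention \cite{HKM,HKMW,HKLR} on Stokes--Darcy flow and \cite{BHKMR} on Biot--Stokes flow. The last paper shows that combining robust single-physics preconditioners is not sufficient. It restores robustness by a fractional operator on the interface, for constant parameters and particular boundary conditions next to the interface. These works identify the blocks, whose inversion is a further problem. For strongly coupled elliptic blocks, uniform convergence of a two-level method is proved in \cite{BHKMZ}. Spectral coarse spaces \cite{EGLW} give coefficient-independent bounds for general positive definite forms, at the price of local eigenvalue problems and of local and coarse solves.

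We answer the question for the class \eqref{eq:model}. The two blocks are sums,
\begin{equation}\label{eq:intro-prec}
\cB_V=P_c^{-1}+\sum_\lambda\xi_\lambda\sP_\lambda^{-1}\xi_\lambda^T+\sum_\mu\zeta_\mu\sP_\mu^{-1}\zeta_\mu^T,
\qquad
\cB_Q=\Pi^TR_c^\dagger\Pi+\sum_\mu\beta_\mu^T\sR_\mu^{-1}\beta_\mu .
\end{equation}
The functions $\xi_\lambda,\zeta_\mu$ and the functionals $\beta_\mu$ are multilevel objects that contain no material parameters. The matrices $\sP_\lambda,\sP_\mu,\sR_\mu$ have order $m$ or $n$ and are explicit. The first terms are exact solves on a coarse space that is graded towards the places where the coefficients jump or degenerate, or where an interface condition acts. Theorem~\ref{thm:main} bounds the condition number in terms of a single constant, which measures the quality of the elements and the local variation of the coefficients. Nothing is assumed about the shape of the subdomains, their cross points, the ordering of the coefficients or the stability of the interface multipliers. For local interface terms and under a covering condition, the theorem also gives linear cost. We know of no earlier result that gives uniformity and linear cost for such a class.

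The construction draws on several known ideas. Splittings that are stable in each term of the energy are a classical route to robustness; see \cite{BHKMZ} and the discussion in \cite{Bha}. We use auxiliary structured grids \cite{Xu}, a separate treatment of solenoidal fields as in \cite{HX}, and the divergence-free wavelets of Lemari\'e-Rieusset \cite{LR}. Spaces graded towards a boundary or an interface appear in \cite{Kuz,KM}. The coarse solver combines nested dissection \cite{LRT}, geometric separators \cite{SW} and delayed pivots \cite{DR}. The new ingredient is the splitting of Proposition~\ref{prop:disc}. It is stable for the mass, strain and divergence terms at once, it commutes with the discrete divergence, and it passes all interface unknowns to the coarse space unchanged. These properties allow it to be applied field by field to any system of the class.

Section~\ref{sec:prelim} contains the assumptions and the main theorem. Section~\ref{sec:cont} treats a splitting on $\reals^d$, and Section~\ref{sec:disc} transfers it to finite elements and bounds the condition number. The cost is estimated in Section~\ref{sec:cost}. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. Throughout, the meshes are quasi-uniform and operations are counted in exact arithmetic. We report no numerical experiments.

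\section{Preliminaries}\label{sec:prelim}
Let $d\in\{2,3\}$, let $h=2^{-J}$ with $J\ge1$, and fix $c_0\ge2$. Up to the end of Section~\ref{sec:disc}, the constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $c_0$, except in Theorem~\ref{thm:main}(ii). We write $(\cdot,\cdot)$ for the $L^2$ product, $\|\cdot\|_U$ for the $L^2(U)$ norm and $\ball(x,t)$ for an open ball. For a positive semidefinite $X$, the associated seminorm is $\|\cdot\|_X$, or $|\cdot|_{\sX}$ for a coefficient matrix, and $X^\dagger$ is the pseudo-inverse.

We use the following form of the duality between sums and intersections. Let $E_t$ be linear maps into a common Euclidean space, let $P_t$ be positive definite, and put $X=\sum_tE_tP_t^{-1}E_t^T$. Then $\ran X=\sum_t\ran E_t$, and on this space
\begin{equation}\label{eq:sum}
\|x\|_{X^\dagger}^2=\min\Big\{\sum_t\|x_t\|_{P_t}^2:\ \sum_tE_tx_t=x\Big\}.
\end{equation}

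\subsection{The exact blocks}
Let \eqref{eq:saddle} act on a finite-dimensional space $\VV\times Q$, where $Q$ is Euclidean. We call $W\ge0$ an \emph{admissible weight} if $CWC\le C$ and $A+B^TWB$ is positive definite. We then put
\[
P=A+B^TWB,\qquad R=C+BP^{-1}B^T,\qquad Q_0=\ran R=\ran B+\ran C .
\]
Pressures in $Q_0^\perp$ are annihilated by $\cA$. We always work modulo these, so that $\cA$ acts on $\VV\times Q_0$. The next lemma is of a known type \cite{Zul}.

\begin{lemma}[The exact preconditioner]\label{lem:block}
For an admissible weight, the eigenvalues of $\diag(P^{-1},R^\dagger)\cA$ on $\VV\times Q_0$ have modulus in $[1/4,2]$.
\end{lemma}

\begin{proof}
The upper bound follows from $A\le P$, $C\le R$ and $BP^{-1}B^T\le R$. For the lower bound let $(f,g)=\cA(u,p)$, $s^2=\|u\|_P^2+\|p\|_R^2$ and $t^2=\|f\|_{P^{-1}}^2+\|g\|_{R^\dagger}^2$. Then
\[
\|u\|_A^2+\|p\|_C^2=\langle f,u\rangle-\langle g,p\rangle\le st .
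\]
Both $W^{1/2}CW^{1/2}$ and $W^{1/2}BP^{-1}B^TW^{1/2}$ are at most $I$. Hence $\|g\|_W^2\le2\|g\|_{R^\dagger}^2$, and
\[
\|Bu\|_W^2\le4\|g\|_{R^\dagger}^2+2\|p\|_C^2,\qquad
\|B^Tp\|_{P^{-1}}^2\le2\|f\|_{P^{-1}}^2+2\|u\|_A^2 .
\]
Adding gives $s^2\le3st+4t^2$, so $s\le4t$.
\end{proof}

\subsection{Finite elements}
Let $\Omega\subset(0,1)^d$ be a finite union of disjoint open sets $\Omega_i$. Each $\Omega_i$ is the interior of the union of the simplices of its own conforming mesh, and the meshes need not match. Every simplex has diameter at most $h$ and contains a ball of radius $h/c_0$. On $\Omega_i$ we use one scalar space $Q_h$, containing the constants, and one or more vector spaces $V_h$. No boundary conditions are imposed at this stage. We assume the following.

\smallskip\noindent\textbf{(H1)} Each space consists of piecewise polynomials of degree at most $c_0$. It has a basis, written $\{\varphi_t\}$ for $V_h$ and $\{q_k\}$ for $Q_h$, each member of which is supported in the patch of a vertex. On every element, the squared $L^2$ norm of a function agrees up to a factor $c_0$ with the sum of the squared coefficients of the basis functions that do not vanish there.

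\smallskip\noindent\textbf{(H2)} Either $V_h\subset H(\div)$ or $Q_h\subset H^1$. In the second case $(\div u,q)$ means $-(u,\nabla q)$ for $q$ vanishing near $\partial\Omega_i$. There is a linear map $I_h:H^1_{\rm loc}(\reals^d)^d\to V_h$ such that
\[
\|I_hv\|_T\le c_0\big(\|v\|_{\ball_T}+h\|\nabla v\|_{\ball_T}\big)
\]
for each element $T$, where $\ball_T$ is the ball of radius $c_0h$ about its barycentre. Moreover, $(\div I_hv,q)=(\div v,q)$ whenever $q\in Q_h$ vanishes near $\partial\Omega_i$ and $v$ is supported in $\Omega_i$ at distance more than $c_0h$ from $\partial\Omega_i$.

\smallskip
We call $V_h$ \emph{viscous} if $V_h\subset H(\div)$ and $I_h$ reproduces affine fields. The assumptions hold for the Raviart--Thomas (RT) and Brezzi--Douglas--Marini (BDM) pairs of fixed degree, the Bernardi--Raugel and MINI pairs, and the planar $P_2$--$P_0$ pair \cite{BBF}. They also hold for the lowest-order Taylor--Hood pair \cite{DST}. All of these are viscous except the lowest-order RT space.

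\subsection{The coupled systems}
The heterogeneity is described by a $1$-Lipschitz function $r:\reals^d\to[0,\infty)$ that vanishes outside $\Omega$. It is the length over which the coefficients vary by a bounded factor. The typical choice on $\Omega$ is the distance to a closed set $\Gamma$ containing all boundaries, interfaces and discontinuities.

The \emph{bulk} $\omega$ is the union of the closed elements on which $r>c_0h$. Let $\cK$ be the set of $k$ for which $q_k$ is nonzero on some element of $\omega$, and let $x_k\in\omega$ be the vertex attached to $q_k$ by (H1). We set
\[
\pi_hf=\big((f,q_k)\big)_{k\in\cK},\qquad \div_hu=\big((\div u,q_k)\big)_{k\in\cK}.
\]
Thus $\div_hI_hv=\pi_h\div v$ for $v\in H^1(\reals^d)^d$ supported in $\omega\cap\Omega_i$.

On $\Omega_i$ there are $m=m_i$ vector fields, each in one of the spaces $V_h$, and $n=n_i$ scalar fields. Form the product of the spaces of all vector fields and of a finite-dimensional space of extra unknowns. Let $\VV$ be any subspace of this product that contains all fields supported in $\omega$. The choice of $\VV$ expresses the essential boundary and interface conditions. A pressure $p\in Q$ consists of vectors $p_k\in\reals^n$, $k\in\cK$, and of an element $p_\Gamma$ of a Euclidean space $\Lambda$. The space $\Lambda$ holds the remaining pressure coefficients and any Lagrange multipliers. The operators are
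\begin{equation}\label{eq:forms}
\begin{gathered}
\|u\|_A^2=\sum_{T\subset\omega}\int_T\big(|u|_\sD^2+|\varepsilon(u)|_\sM^2\big)
+\sum_{F\subset\omega}\frac1h\int_F|[u]|_\sM^2
+\sum_{k\in\cK}|(\div_hu)_k|_{\sL(x_k)}^2+\|u\|_{A_\Gamma}^2,\\
Bu=\big((\sB(\div_hu)_k)_k,\ B_\Gamma u\big),\qquad
C=\diag\big((\sC(x_k))_k,\ C_\Gamma\big),\qquad
W=\diag\big((\sW(x_k))_k,\ W_\Gamma\big).
\end{gathered}
\end{equation}
Here $|u|_\sD^2=\sum_{l,l'}\sD_{ll'}\,u_l\cdot u_{l'}$, and $[u]$ is the jump across the face $F$. The operators $A_\Gamma,C_\Gamma,W_\Gamma$ are symmetric positive semidefinite, and $A_\Gamma$ and $B_\Gamma$ annihilate the fields supported in $\omega$. Otherwise these four \emph{interface operators} are arbitrary. They contain the contributions of the elements outside $\omega$, as well as the interface terms proper.

\smallskip\noindent\textbf{(H3)} On each $\Omega_i$ the $n\times m$ matrix $\sB$ is constant. The Borel matrix fields $\sD,\sM,\sL,\sC,\sW$ on $\{r>0\}$ are symmetric positive semidefinite, and $\sD+\sM$ and $\sC+\sB\sB^T$ are definite. The matrices $\sD$ and $\sM$ couple only fields in the same space $V_h$, and $\sM$ acts only on fields in viscous spaces. Each of the five matrix fields $\sX$ satisfies
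\begin{equation}\label{eq:slow}
\sX(y)\le c_0\,\sX(y')\qquad\text{for all $x$ and all }y,y'\in\ball(x,r(x)/2).
\end{equation}

\smallskip
For any given matrix fields, \eqref{eq:slow} can be arranged by the choice of $r$. Indeed, let $r(x)$ be the supremum of the radii of the balls about $x$ that lie in $\Omega$ and on which the inequality holds, or zero if there are none. This function is $1$-Lipschitz. A small $r$ enlarges the coarse space, which is why the cost estimate needs one more assumption. Put
\[
\Gamma_\ell=\{x\in\overline\Omega:\ r(x)\le\ell\},\qquad \delta=1+d/3 .
\]

\noindent\textbf{(H4)} There is a constant $c_\Gamma\ge1$ with the following properties.
\begin{itemize}
\item[(a)] For all $x$ and $h\le\ell\le s$, the set $\Gamma_\ell\cap\ball(x,s)$ can be covered by $c_\Gamma(s/\ell)^\delta$ balls of radius $\ell$.
\item[(b)] Let $\VV_\Gamma$ consist of the members of $\VV$ in which the basis functions supported in $\omega$ have coefficient zero. We are given a basis of $\VV_\Gamma$ and an orthonormal basis of $\Lambda$. Their members are attached to points of $\Gamma_{c_\Gamma h}$, at most $c_\Gamma$ of them in any ball of radius $h$. The finite element components of a member are supported within $c_\Gamma h$ of its point. The interface operators couple only members at distance at most $c_\Gamma h$.
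\item[(c)] Point values of $r$ and of the coefficients cost $O(1)$ operations. So does the evaluation on one element of $I_hv$, for a piecewise polynomial $v$ of bounded degree on the grid $h\mathbb Z^d$. The matrices of \eqref{eq:forms} are given.
\end{itemize}

\begin{theorem}[A uniform preconditioner and its cost]\label{thm:main}
Assume {\rm(H1)--(H3)}, and let $W$ be admissible. Let $\cB=\diag(\cB_V,\cB_Q)$ be the operator \eqref{eq:intro-prec}, as defined in Section~\ref{sec:disc}.
\begin{itemize}
\item[(i)] As quadratic forms, $\cB_V\simeq P^{-1}$, and $\cB_Q\simeq R^\dagger$ on $Q_0$. The condition number of $\cB\cA$ is bounded by a constant that depends only on $c_0$.
\item[(ii)] If {\rm(H4)} holds as well, then $\cB$ can be set up and applied in $O(h^{-d})$ operations. The constant depends only on $c_0$, the constants in {\rm(H4)} and $\sum_i(m_i+n_i)$.
\end{itemize}
\end{theorem}

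Under (H1)--(H4), the minimal residual method therefore reduces the error in the norm of $\diag(P,R)$ by a factor $\epsilon\le1/2$ in $O(h^{-d}\log(1/\epsilon))$ operations.

\begin{remark}\label{rem:equiv}
The same $\cB$ is uniform if $A$ and $C$ in $\cA$ are replaced by operators equivalent to them up to a factor $\vartheta$; the bound then depends also on $\vartheta$. To see this, apply Lemma~\ref{lem:block} to the new system with the weight $W/\vartheta$. Its exact blocks are equivalent to $P$ and $R$. This covers consistent mass matrices, coercive interior penalty forms and bounded anisotropy.
\end{remark}

\section{Continuous stability}\label{sec:cont}
For a function $\theta$ on $\reals^d$ write $\theta_{jz}=2^{jd/2}\theta(2^j\cdot-z)$, where $j\ge0$ and $z\in\mathbb Z^d$. If $\theta\in C^1$ has compact support and mean zero, then
\begin{equation}\label{eq:bessel}
\Big\|\sum_{j,z}y_{jz}\theta_{jz}\Big\|^2\le c_\theta\sum_{j,z}y_{jz}^2,\qquad
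\sum_{j,z}(f,\theta_{jz})^2\le c_\theta\|f\|^2 .
\end{equation}
Indeed, for $j\le j'$ the entries of the $(j,j')$ block of the Gram matrix are $O(2^{-(j'-j)(1+d/2)})$. The block has $O(2^{(j'-j)d})$ nonzero entries per row and $O(1)$ per column, so its norm is $O(2^{j-j'})$. This gives the first inequality, and the second is its dual.

Let $b_s$ be the cardinal B-spline supported on $[0,s]$, and put $\phi=b_4$, $\phi^+=b_5$. We use the following result of \cite{CDF,LR}. There are two biorthogonal wavelet systems $(\phi,\psi,\tilde\phi,\tilde\psi)$ and $(\phi^+,\psi^+,\tilde\phi^+,\tilde\psi^+)$ on $\reals$ with finite masks. All eight functions are compactly supported and $C^2$, the four wavelets have at least two vanishing moments, and
\begin{equation}\label{eq:LR}
(\phi^+)'=\phi-\phi(\cdot-1),\qquad (\psi^+)'=\psi,\qquad
\tilde\phi'=\tilde\phi^+(\cdot+1)-\tilde\phi^+,\qquad \tilde\psi'=-\tilde\psi^+ .
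\end{equation}
One takes a spline system of \cite{CDF} with sufficiently large dual order, applies the differentiation theorem of \cite{LR}, and normalizes $\psi^+$ and $\tilde\psi^+$.

For $\tau\in\{0,1\}^d$ let $\psi^\tau$ be the tensor product whose $a$-th factor is $\phi$ if $\tau_a=0$ and $\psi$ if $\tau_a=1$. Let $\Psi^{\tau,a}$ be the unit vector $\ee_a$ times the same product, with the $a$-th factor taken from the second system. Define $\tilde\psi^\tau$ and $\tilde\Psi^{\tau,a}$ in the same way from the dual functions. The scalar and vector splines of level $J$ are the finite linear spans
\[
\cS=\operatorname{span}\{\psi^0_{Jz}\},\qquad \bS=\operatorname{span}\{\Psi^{0,a}_{Jz}\}.
\]
For $\tau\ne0$ fix a direction $b=b(\tau)$ with $\tau_b=1$, and put
\[
\eta^\tau=\Psi^{\tau,b},\qquad
\Xi^{\tau,a}=\Psi^{\tau,a}-\eta^\tau+(1-\tau_a)\,\eta^\tau(\cdot-\ee_a).
\]
For $\tau\ne0$ and $0\le j<J$ we use the indices $\lambda=(\tau,a,j,z)$ and $\mu=(\tau,j,z)$. Such an index $\nu$ has length $\ell_\nu=2^{-j}$ and centre $x_\nu=2^{-j}z$. We abbreviate
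\[
\Xi_\lambda=\Xi^{\tau,a}_{jz},\quad\tilde\Psi_\lambda=\tilde\Psi^{\tau,a}_{jz},\quad
\psi_\mu=\psi^\tau_{jz},\quad\tilde\psi_\mu=\tilde\psi^\tau_{jz},\quad\eta_\mu=2^{-j}\eta^\tau_{jz}.
\]
By \eqref{eq:LR}, $\div\Xi_\lambda=0$ and $\div\eta_\mu=\psi_\mu$. The expansion below is essentially that of \cite{LR}. We need estimates for it that are local and involve only the symmetric gradient.

\begin{proposition}[A continuous splitting]\label{prop:cont}
Every $v\in\bS$ has the finite expansion
\begin{equation}\label{eq:expansion}
v=v_0+\sum_\lambda(v,\tilde\Psi_\lambda)\,\Xi_\lambda+\sum_\mu(\div v,\tilde\psi_\mu)\,\eta_\mu,
\qquad v_0\in\operatorname{span}\{\Psi^{0,a}_{0z}\}.
\end{equation}
For any measurable set $U$, with sums over the indices whose dual functions are supported in $U$,
\begin{equation}\label{eq:cont-analysis}
\begin{gathered}
\sum(v,\tilde\Psi_\lambda)^2+\sum\ell_\mu^2(\div v,\tilde\psi_\mu)^2\lesssim\|v\|_U^2,\\
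\sum\ell_\lambda^{-2}(v,\tilde\Psi_\lambda)^2\lesssim\|\varepsilon(v)\|_U^2,\qquad
\sum(f,\tilde\psi_\mu)^2\lesssim\|f\|_U^2 .
\end{gathered}
\end{equation}
For $s=0,1$ and all finite sequences $y$,
\begin{equation}\label{eq:cont-synthesis}
\Big\|\nabla^s\Big(\sum y_\lambda\Xi_\lambda+\sum y_\mu\eta_\mu\Big)\Big\|^2
\lesssim\sum\ell_\lambda^{-2s}y_\lambda^2+\sum\ell_\mu^{2-2s}y_\mu^2,
\qquad\Big\|\sum y_\mu\psi_\mu\Big\|^2\lesssim\sum y_\mu^2 .
\end{equation}
\end{proposition}

\begin{proof}
Expand each component of $v$ in its tensor product wavelet basis, and express $\Psi^{\tau,a}$ through $\Xi^{\tau,a}$ and $\eta^\tau$. By \eqref{eq:LR}, the resulting coefficient of $\eta^\tau_{jz}$ is
\[
\sum_a\big(v,\ \tilde\Psi^{\tau,a}_{jz}-(1-\tau_a)\tilde\Psi^{\tau,a}_{j,z-\ee_a}\big)
=-\big(v,(\nabla\tilde\psi^\tau)_{jz}\big)=2^{-j}(\div v,\tilde\psi^\tau_{jz}).
\]
This proves \eqref{eq:expansion}. The first and third estimates in \eqref{eq:cont-analysis} follow from \eqref{eq:bessel} for $1_Uv$ and $1_Uf$, with $\theta=\tilde\Psi^{\tau,a}$, $\nabla\tilde\psi^\tau$ and $\tilde\psi^\tau$.

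For the second estimate, the vanishing moments in direction $b$ give $\tilde\Psi^{\tau,a}=\ee_a\partial_b^2F$ with a compactly supported $F\in C^2$. The tensor field
\[
\Sigma=\partial_bF\,(\ee_a\otimes\ee_b+\ee_b\otimes\ee_a)-\partial_aF\,\ee_b\otimes\ee_b
\]
is symmetric, has mean zero and satisfies $\div\Sigma=\tilde\Psi^{\tau,a}$. It is supported in the smallest axis-parallel box containing the support of $\tilde\Psi^{\tau,a}$; in the statement and below, the support of a dual function is understood as this box. Hence $2^j(v,\tilde\Psi_\lambda)=-(1_U\varepsilon(v),\Sigma_{jz})$, and \eqref{eq:bessel} applies. Finally, \eqref{eq:cont-synthesis} is \eqref{eq:bessel} for $\Xi^{\tau,a}$, $\eta^\tau$, their gradients, and $\psi^\tau$.
\end{proof}

\section{Discrete stability and preconditioning}\label{sec:disc}
We first consider a single field. Fix a subdomain $\Omega_i$ and one of its spaces $V_h$. Restrict $\omega$ and $\cK$ to this subdomain, and set $r=0$ outside it; then $r$ remains $1$-Lipschitz. For $U\subset\omega$, $u\in V_h$ and $g\in\reals^\cK$ put
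\[
|u|_{0,U}=\|u\|_U,\qquad
|u|_{1,U}^2=\sum_T\|\varepsilon(u)\|_{T\cap U}^2+\frac1h\sum_F\|[u]\|_{F\cap U}^2,\qquad
\|g\|_U^2=\sum_{x_k\in U}g_k^2 .
\]
The support of $g$ is the set of the points $x_k$ with $g_k\ne0$.

\begin{proposition}[A parameter-free discrete splitting]\label{prop:disc}
Assume {\rm(H1)} and {\rm(H2)}. There is a subspace $V_c\subset V_h$ containing every basis function that is not supported in $\omega$. There are also two finite families of indices $\lambda$ and $\mu$, with centres $x_\nu$ and lengths $\ell_\nu\ge h$, functions $\xi_\lambda,\zeta_\mu\in V_h$, vectors $\rho_\mu\in\reals^\cK$, and linear functionals $\alpha_\lambda$ on $V_h$ and $\beta_\mu$ on $\reals^\cK$, with the following properties.
\begin{itemize}
\item[(a)] $\div_h\xi_\lambda=0$ and $\div_h\zeta_\mu=\rho_\mu$. The functions and vectors with index $\nu$ are supported in $U_\nu=\ball(x_\nu,c_1\ell_\nu)\subset\omega$, where $c_1\simeq1$ and $5c_1\ell_\nu\le r(x_\nu)$. The indices $\mu$, their centres and lengths, and $\rho_\mu,\beta_\mu$ do not depend on $V_h$.
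\item[(b)] For all $u\in V_h$,
\[
\Theta u:=u-\sum_\lambda\xi_\lambda\,\alpha_\lambda(u)-\sum_\mu\zeta_\mu\,\beta_\mu(\div_hu)\in V_c .
\]
\item[(c)] Let $\cI$ be any set of indices and $U=\bigcup_{\nu\in\cI}U_\nu$. With sums over $\cI$,
\begin{align}
\sum\ell_\lambda^{-2s}\alpha_\lambda(u)^2+\sum\ell_\mu^{2-2s}\beta_\mu(\div_hu)^2&\lesssim|u|_{s,U}^2,
&\sum\beta_\mu(g)^2&\lesssim\|g\|_U^2,\label{eq:analysis}\\
\Big|\sum\xi_\lambda y_\lambda+\sum\zeta_\mu y_\mu\Big|_{s,U}^2&\lesssim\sum\ell_\lambda^{-2s}y_\lambda^2+\sum\ell_\mu^{2-2s}y_\mu^2,
&\Big\|\sum\rho_\mu y_\mu\Big\|_U^2&\lesssim\sum y_\mu^2 .\label{eq:synthesis}
\end{align}
These hold for $s=0$, and also for $s=1$ if $V_h$ is viscous.
\end{itemize}
\end{proposition}

\begin{proof}
Call a linear map $X$ \emph{local} if $\|Xu\|_U\lesssim\|u\|_{U^*}$ for every measurable $U$, where $U^*$ is an $O(h)$-neighbourhood of $U$. Sums and products of local maps are local. By (H1), (H2) and inverse inequalities, the maps $\pi_h$, $h\div_h$ and $I_h|_{\bS}$ are local.

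\emph{Step 1: transfer to splines.}
Let $\sigma_k$ be the coefficients of the constant $1$ in the basis $\{q_k\}$, so that $|\sigma_k|\lesssim h^{d/2}$. Let $\mathbf 1_k$ be the $k$-th unit vector. Define $G:\reals^\cK\to\cS$ by letting $G\mathbf 1_k$ be the multiple of $\psi^0_{Jz}$ with integral $\sigma_k$, where $hz$ is a grid point nearest to $x_k$. Then $G$ is local. For $f\in L^2$ and $u\in V_h$ supported in $\omega$,
\begin{equation}\label{eq:means}
\int G\pi_hf=\int f,\qquad\int G\div_hu=0 .
\end{equation}
We construct a local map $\GG$ from the members of $V_h$ supported in $\omega$ to $\bS$, such that
\begin{equation}\label{eq:commute}
\div\GG u=G\div_hu .
\end{equation}
Note that $\div\Psi^{0,a}_{Jz}=h^{-1}(\psi^0_{Jz}-\psi^0_{J,z+\ee_a})$. Suppose that $f\in\cS$ has integral zero and that its coefficients lie in a given lattice box of bounded size. Summation along a spanning tree of the box gives $v\in\bS$ with $\div v=f$ and $\|v\|\lesssim h\|f\|$. The field $v$ is linear in $f$ and has its coefficients in the same box. We call it the primitive of $f$.

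If $V_h$ is not viscous, let $\GG\varphi_t$ be the primitive of $G\div_h\varphi_t$, which exists by \eqref{eq:means}. If $V_h$ is viscous, define
\[
\cN f=\sum_z(f,\psi^0_{Jz})\psi^0_{Jz},\qquad
\bN u=\sum_{a,z}(u,\hat\Psi^a_{Jz})\Psi^{0,a}_{Jz},
\]
where $\hat\Psi^a$ is $\Psi^{0,a}$ with the factor $b_5$ replaced by $b_3(\cdot-1)$. These two factors have integral one and are symmetric about the same point, so $\bN$ reproduces affine fields. The map $\cN$ preserves integrals. From $b_4'=b_3-b_3(\cdot-1)$ we get $\div\bN u=\cN\div u$ for compactly supported $u\in H(\div)$. Now put
\[
\GG u=\bN u+\sum_{T\subset\omega}v_T,\qquad v_T\text{ the primitive of }(G\pi_h-\cN)(1_T\div u).
\]
The primitives exist by \eqref{eq:means}, and $\|v_T\|\lesssim h\|\div u\|_T\lesssim\|u\|_T$. So $\GG$ is local and satisfies \eqref{eq:commute}. In addition, $\GG u=u$ near any point that has a sufficiently large $O(h)$-neighbourhood on which $u$ is a rigid motion.

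\emph{Step 2: the remainder on the scale of the mesh.}
Let $\kappa_0$ be so large that all supports occurring in this step lie in $\omega$. For $r(x_k)>\kappa_0h$ put
\[
\rho_k=\mathbf 1_k-\pi_hG\mathbf 1_k .
\]
By (H1) there is a polynomial $q_k^*$ on one element of the support of $q_k$ with $(q_k^*,q_{k'})=\delta_{kk'}$ for all $k'$ and $\|q_k^*\|\lesssim1$. Its integral is $\sigma_k$. Hence $q_k^*-G\mathbf 1_k$ has mean zero on a ball of radius $O(h)$. It is therefore the divergence of a field $v$ in $H_0^1$ of that ball, with $\|v\|+h\|\nabla v\|\lesssim h$. By (H2), $\div_hI_hv=\rho_k$ and $\|I_hv\|\lesssim h$. Let $\zeta_k$ be the solution of $\div_h\zeta_k=\rho_k$ of least $L^2$ norm among the members of $V_h$ supported in a ball about $x_k$, whose radius $O(h)$ is large enough to admit $I_hv$. Then $\|\zeta_k\|\lesssim h$.

For $u\in V_h$ supported in $\{r>(\kappa_0+1)h\}$ define
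\[
Zu=u-I_h\GG u-\sum_k(\div_hu)_k\,\zeta_k .
\]
The map $Z$ is local. With $g=\div_hu$, equation \eqref{eq:commute} gives
\[
\div_hZu=g-\pi_hGg-\sum_kg_k\rho_k=0 .
\]

\emph{Step 3: the splitting.}
For $u\in V_h$, let $u^\circ$ be the part of its basis expansion formed by the $\varphi_t$ supported in $\{r>\kappa_1h\}$. Choose $\kappa_1$ so large that $u^\circ$ and $Zu^\circ$ lie in the domain of $Z$. Put
\[
w=u^\circ+Zu^\circ,\qquad g^\circ=\div_hu^\circ=\div_hw .
\]
Then $u^\circ=(w-Zw)+Z(Zu^\circ)$. We apply $Z$ twice so that the coefficients of the last term vanish on rigid motions. Inserting \eqref{eq:expansion} for $\GG w$ gives
\begin{equation}\label{eq:full}
u^\circ=I_hv_0+\sum_\lambda(\GG w,\tilde\Psi_\lambda)I_h\Xi_\lambda+\sum_\mu(Gg^\circ,\tilde\psi_\mu)I_h\eta_\mu
+\sum_t(Zu^\circ)_t\,Z\varphi_t+\sum_kg^\circ_k\,\zeta_k ,
\end{equation}
where $(\cdot)_t$ is the coefficient of $\varphi_t$. For the wavelet indices we therefore set
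\[
\xi_\lambda=I_h\Xi_\lambda,\quad\alpha_\lambda(u)=(\GG w,\tilde\Psi_\lambda),\qquad
\zeta_\mu=I_h\eta_\mu,\quad\rho_\mu=\pi_h\psi_\mu,\quad\beta_\mu(g)=(Gg,\tilde\psi_\mu).
\]
We add \emph{mesh indices} $\lambda=t$, for $\varphi_t$ in the domain of $Z$, and $\mu=k$, for $r(x_k)>\kappa_0h$. They have length $h$, their centre is the associated vertex, and
\[
\xi_t=Z\varphi_t,\qquad\alpha_t(u)=(Zu^\circ)_t,\qquad\beta_k(g)=g_k .
\]
Let $U_\nu'$ be the support of $\tilde\Psi_\lambda$, $\tilde\psi_\mu$, $\varphi_t$ or $q_k$, according to the kind of index. Choose $c_1$ so that $U_\nu$ contains the supports of all functions with index $\nu$, and also the $O(h)$-neighbourhoods of $U_\nu'$ used in Step~4. We \emph{retain} the index $\nu$ if
\begin{equation}\label{eq:retain}
r(x_\nu)\ge(\kappa_1+5c_1+2)\,\ell_\nu .
\end{equation}
For a retained index we have $U_\nu\subset\omega$ and $u=u^\circ$ on $U_\nu$. In particular, $\beta_\mu(g^\circ)=\beta_\mu(\div_hu)$. The retained indices are those of the proposition. Let $V_c$ be spanned by
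\begin{equation}\label{eq:generators}
\text{the $\varphi_t$ not supported in $\{r>\kappa_1h\}$, \ the $I_h\Psi^{0,a}_{0z}$, \ and the $\xi_\lambda,\zeta_\mu$ not retained.}
\end{equation}
Now (b) follows from \eqref{eq:full}. Part (a) follows from (H2) and Step~2, since $\kappa_0,\kappa_1,c_1$ depend only on $c_0$.

\emph{Step 4: proof of \eqref{eq:analysis}.}
Let $U'=\bigcup_{\nu\in\cI}U_\nu'$. We use \eqref{eq:cont-analysis} for the wavelet indices, recalling that $Gg^\circ=\div\GG w$, and (H1) for the mesh indices. This gives
\begin{align*}
\sum\beta_\mu(g)^2&\lesssim\|Gg\|_{U'}^2+\|g\|_{U'}^2,\\
\sum\alpha_\lambda(u)^2+\sum\ell_\mu^2\beta_\mu(g^\circ)^2&\lesssim\|\GG w\|_{U'}^2+\|Zu^\circ\|_{U'}^2+h^2\|g^\circ\|_{U'}^2,\\
\sum\ell_\lambda^{-2}\alpha_\lambda(u)^2&\lesssim\|\varepsilon(\GG w)\|_{U'}^2+h^{-2}\|Zu^\circ\|_{U'}^2 .
\end{align*}
By locality, the first two lines give the estimate for $g$ and the case $s=0$.

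Let $V_h$ be viscous. The first line yields $\sum\beta_\mu(\div_hu)^2\lesssim\|\div u\|_U^2\lesssim|u|_{1,U}^2$. The maps $u\mapsto Zu^\circ$ and $u\mapsto h\varepsilon(\GG w)$ are local. By Step~1, their values vanish within distance $h$ of $U'$ if $u$ is a rigid motion. So for $x\in U'$ and every rigid motion $\varrho$,
\[
\|Zu^\circ\|_{\ball(x,h)}+h\|\varepsilon(\GG w)\|_{\ball(x,h)}\lesssim\|u-\varrho\|_{\ball(x,ch)},\qquad c\simeq1 .
\]
The elements meeting $\ball(x,ch)$ are bounded in number and connected through faces. We apply Korn's inequality on each of them and compare the resulting rigid motions across the faces, as in \cite{Bre}. This gives a $\varrho$ with $\|u-\varrho\|_{\ball(x,ch)}\lesssim h|u|_{1,\ball(x,(c+1)h)}$. Summing the squares over a maximal $h$-separated subset of $U'$ bounds the third line by $|u|_{1,U}^2$.

\emph{Step 5: proof of \eqref{eq:synthesis}.}
By (H2), $\|I_hv\|\lesssim\|v\|+h\|\nabla v\|$. In the viscous case we may subtract local constants from $v$, and then inverse, trace and Poincar\'e inequalities give $|I_hv|_{1,U}\lesssim\|\nabla v\|$. Since $h\le\ell_\nu$ and $\pi_h$ is bounded, the sums over wavelet indices are controlled by \eqref{eq:cont-synthesis}. For the mesh indices we have $\|\xi_t\|\lesssim1$, $\|\zeta_k\|\lesssim h$ and $\|\rho_k\|\lesssim1$. Their supports have bounded overlap, so inverse inequalities complete the proof.
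\end{proof}

We return to the coupled system and apply Proposition~\ref{prop:disc} to every field on every subdomain. On a subdomain, the indices $\mu$ are common to all fields. For the indices $\lambda$ we take the disjoint union over the spaces $V_h$, and set $\xi_\lambda=0$, $\alpha_\lambda=0$ for the fields in the other spaces. From now on $\xi_\lambda$ and $\zeta_\mu$ denote the maps $\reals^m\to\VV$ that multiply the function of the $l$-th field by the $l$-th entry. Likewise $\alpha_\lambda,\beta_\mu,\rho_\mu$ act field by field, and they do not involve the extra unknowns or $\Lambda$. By part (a),
\begin{equation}\label{eq:Baction}
B\xi_\lambda y=0,\qquad B\zeta_\mu y=\rho_\mu\sB y\qquad(y\in\reals^m).
\end{equation}
Let $\VV_c$ consist of the members of $\VV$ whose fields lie in their respective spaces $V_c$. Since $u-\Theta u$ is supported in $\omega$, the map $\Theta$ takes $\VV$ into $\VV_c$. Let $P_c^{-1}:\VV'\to\VV_c$ be the Galerkin solution operator of $P$ on $\VV_c$, and put
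\[
R_c=C+BP_c^{-1}B^T,\qquad\Pi=I-\sum_\mu\rho_\mu\beta_\mu:\ Q\to Q .
\]
Finally, with the coefficients evaluated at the centre of the index, let
\begin{equation}\label{eq:symbols}
\sP_\lambda=\sD+\ell_\lambda^{-2}\sM,\qquad
\sP_\mu=\ell_\mu^2\sD+\sM+\sL+\sB^T\sW\sB,\qquad
\sR_\mu=\sC_\mu+\sB\sP_\mu^{-1}\sB^T,
\end{equation}
where $\sC_\mu=\sC(x_\mu)$. By (H3), these three matrices are positive definite. This completes the definition of \eqref{eq:intro-prec}.

\begin{proposition}[Stability uniform in the coefficients]\label{prop:weighted}
Assume {\rm(H1)--(H3)}. For all $u\in\VV$ and $y_\nu\in\reals^m$,
\begin{equation}\label{eq:wV}
\sum_\lambda|\alpha_\lambda(u)|_{\sP_\lambda}^2+\sum_\mu|\beta_\mu(\div_hu)|_{\sP_\mu}^2\lesssim\|u\|_P^2,\qquad
\Big\|\sum_\lambda\xi_\lambda y_\lambda+\sum_\mu\zeta_\mu y_\mu\Big\|_P^2\lesssim\sum_\nu|y_\nu|_{\sP_\nu}^2 .
\end{equation}
If $f\in\ran C$ and $f_\mu\in\ran\sC_\mu$, then $\beta_\mu(f)\in\ran\sC_\mu$, $\rho_\mu f_\mu\in\ran C$, and
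\begin{equation}\label{eq:wQ}
\sum_\mu|\beta_\mu(f)|_{\sC_\mu^\dagger}^2\lesssim\|f\|_{C^\dagger}^2,\qquad
\Big\|\sum_\mu\rho_\mu f_\mu\Big\|_{C^\dagger}^2\lesssim\sum_\mu|f_\mu|_{\sC_\mu^\dagger}^2 .
\end{equation}
\end{proposition}

\begin{proof}
The operator $P$ has the same form as $A$, with $\sL'=\sL+\sB^T\sW\sB$ in place of $\sL$ and $A_\Gamma+B_\Gamma^TW_\Gamma B_\Gamma$ in place of $A_\Gamma$. The field $\sL'$ satisfies \eqref{eq:slow}. On the balls in \eqref{eq:slow} the range of $\sC$ is constant, and $\sC^\dagger$ satisfies \eqref{eq:slow} as well. The assertions about ranges follow, since $\rho_\mu$ is supported in $U_\mu$ and, by \eqref{eq:analysis}, $\beta_\mu$ depends only on the entries in $U_\mu$. The interface terms are nonnegative and vanish on the ranges of $\xi_\lambda,\zeta_\mu,\rho_\mu$. It thus suffices to prove the estimates for the bulk terms.

Among the centres of the indices choose a maximal family $\{z_a\}$ such that the balls $\ball(z_a,r(z_a)/10)$ are disjoint. Since $r$ is $1$-Lipschitz, every centre is within $2r(z_a)/9$ of some $z_a$. Assign the index to one such $a$, and let $\cI_a$ be the resulting groups. For $\nu\in\cI_a$ we have $c_1\ell_\nu\le r(x_\nu)/5\le r(z_a)/4$, so
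\[
U_\nu\subset\ball_a:=\ball(z_a,r(z_a)/2).
\]
If $x\in\ball_a$, then $\frac23r(x)\le r(z_a)\le2r(x)$. A volume comparison shows that the balls $\ball_a$ have bounded overlap. Hence it suffices to prove each estimate for one group $\cI_a$, with the bulk terms restricted to $\bigcup_{\nu\in\cI_a}U_\nu$. By \eqref{eq:slow}, we may then replace all coefficients by their values at $z_a$.

Write each of these constant matrices as a sum $\sum_te_te_t^T$. For $\sD$ and $\sM$, (H3) allows us to choose each $e_t$ so that it involves only fields of one space $V_h$, which is viscous in the case of $\sM$. Then $e_t\cdot u=\sum_l(e_t)_lu_l$ is a single member of that space. Apply \eqref{eq:analysis} to $e_t\cdot u$ and \eqref{eq:synthesis} to the numbers $e_t\cdot y_\nu$, with $s=0$ for $\sD$ and $s=1$ for $\sM$. Summation over $t$ gives the parts of \eqref{eq:wV} that contain $\sD$ and $\sM$.

For $\sL'$ we apply the second estimate in \eqref{eq:analysis} to $e_t\cdot\div_hu$. We also apply the second estimate in \eqref{eq:synthesis}, using
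\[
e_t\cdot\div_h\Big(\sum\xi_\lambda y_\lambda+\sum\zeta_\mu y_\mu\Big)=\sum\rho_\mu\,(e_t\cdot y_\mu).
\]
Here $e_t$ may mix different spaces, because $\beta_\mu$ and $\rho_\mu$ are common to all of them. The same argument with $\sC^\dagger$ gives \eqref{eq:wQ}. No constant depends on the number of terms $e_t$.
\end{proof}

\begin{corollary}[A uniform block preconditioner]\label{cor:prec}
Part {\rm(i)} of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:weighted}, $\|\Theta u\|_P\lesssim\|u\|_P$. Moreover, $\Pi$ maps $\ran C$ into itself and is bounded there in the norm $\|\cdot\|_{C^\dagger}$.

By \eqref{eq:sum}, $\langle\cB_V^{-1}u,u\rangle$ is the minimum of $\|u_c\|_P^2+\sum_\nu|y_\nu|_{\sP_\nu}^2$ over all decompositions
\[
u=u_c+\sum\xi_\lambda y_\lambda+\sum\zeta_\mu y_\mu,\qquad u_c\in\VV_c .
\]
The decomposition of Proposition~\ref{prop:disc}(b) shows that the minimum is $\lesssim\|u\|_P^2$. The second estimate in \eqref{eq:wV} gives the converse.

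For the pressure block, \eqref{eq:sum} gives
\[
\|g\|_{R^\dagger}^2=\min\big\{\|u\|_P^2+\|f\|_{C^\dagger}^2:\ u\in\VV,\ f\in\ran C,\ Bu+f=g\big\},\qquad g\in Q_0 .
\]
The corresponding formulas hold for $R_c$, with $u\in\VV_c$, and for $\sR_\mu$. Let $(u,f)$ attain the minimum. By \eqref{eq:Baction},
\[
\Pi g=B\Theta u+\Pi f,\qquad\beta_\mu(g)=\sB\,\beta_\mu(\div_hu)+\beta_\mu(f).
\]
Hence $\Pi g\in\ran R_c$, and the first estimates in \eqref{eq:wV} and \eqref{eq:wQ} give
\[
\langle\cB_Qg,g\rangle=\|\Pi g\|_{R_c^\dagger}^2+\sum_\mu|\beta_\mu(g)|_{\sR_\mu^{-1}}^2\lesssim\|g\|_{R^\dagger}^2 .
\]
Conversely, take minimizing representations $\Pi g=Bu_c+f_c$ and $\beta_\mu(g)=\sB y_\mu+f_\mu$. Then
\[
g=B\Big(u_c+\sum\zeta_\mu y_\mu\Big)+\Big(f_c+\sum\rho_\mu f_\mu\Big),
\]
and the second estimates in \eqref{eq:wV} and \eqref{eq:wQ} give $\|g\|_{R^\dagger}^2\lesssim\langle\cB_Qg,g\rangle$. The bound on the condition number now follows from Lemma~\ref{lem:block}.
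\end{proof}

\begin{remark}
The proof uses no trace, extension, Korn or inf-sup constant of a subdomain. All information about the geometry and the interface conditions is held by the coarse problem. The space $\VV_c$ depends on the coefficients only through $r$.
\end{remark}

\section{Computational cost}\label{sec:cost}
In this section the constants may depend on the quantities named in Theorem~\ref{thm:main}(ii). The coarse matrices may be singular, because the functions \eqref{eq:generators} need not be independent, and one of them is indefinite. We therefore give the elimination argument in full. Note that $1<\delta<d$ and $3(1-1/\delta)=d/\delta$.

\begin{lemma}[Elimination on a graded index set]\label{lem:nd}
Let $H$ be a symmetric matrix whose indices have centres $x_\nu$ in a fixed ball and dyadic lengths $\ell_\nu\in[h,1]$. Suppose that $H_{\nu\nu'}=0$ unless $|x_\nu-x_{\nu'}|\le c(\ell_\nu+\ell_{\nu'})$. Suppose also that, for $s\ge\ell$, every ball of radius $s$ contains the centres of at most $c(s/\ell)^\delta$ indices of length $\ell$. Then $H$ can be factored, and any consistent system with matrix $H$ can be solved, in $O(h^{-d})$ operations.
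\end{lemma}

\begin{proof}
The order of $H$ is $N_c\lesssim h^{-\delta}$.

\emph{Separators.} Put $\gamma=5^d/(5^d+1)$. We claim that for sets of indices $Y\subset X$ there is a partition $X=S\cup X_1\cup X_2$, with no entries of $H$ between $X_1$ and $X_2$, such that
\[
|X_1\cap Y|,\ |X_2\cap Y|\le\gamma|Y|,\qquad|S|\lesssim|X|^{1-1/\delta}+J .
\]
Take a smallest half-open dyadic cube, of side $s\ge h$, that contains the centres of at least $(1-\gamma)|Y|$ indices of $Y$. If $s=h$, then $|Y|\lesssim J$ and we take $S=Y$, $X_2=\emptyset$. Otherwise, the concentric closed cube of side $2s$ is covered by $5^d$ dyadic cubes of side $s/2$, so it contains at most $\gamma|Y|$ of these centres.

Consider a concentric cube whose side is uniformly distributed in $[s,2s]$. Let $S$ consist of the $\nu\in X$ for which the closed ball of radius $c\ell_\nu$ about $x_\nu$ meets its boundary. Let $X_1$ and $X_2$ be the remaining indices inside and outside. Each length $\ell\ge s$ contributes $O(1)$ indices to $S$. The expected contribution of the other lengths is
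\[
\lesssim\sum_{\ell<s}\frac{\ell}{s}\min\big\{|X|,(s/\ell)^\delta\big\}\lesssim|X|^{1-1/\delta}.
\]
This proves the claim. The dyadic cube and the best side length are found by sorting, in $O(|X|J^2)$ operations.

\emph{The tree.} A node is a pair $(U,F)$ of disjoint sets of indices, where $U\ne\emptyset$ and $F$ contains all neighbours of $U$ outside $U$. The root has all indices in $U$ and $F=\emptyset$. At a node we apply the claim to $X=U\cup F$, once with $Y=U$ and once with $Y=F$. Let $S$ be the union of the two separators. Then $X\setminus S$ falls into at most four uncoupled parts $X'$. The node owns $U\cap S$, and its children are the pairs
\[
(U',F')=\big(U\cap X',\ (F\cap X')\cup S\big),\qquad U'\ne\emptyset .
\]
At depth $k$ the sets $U$ are disjoint and have size at most $\gamma^kN_c$. Hence there are $O(N_cJ)$ nodes, and the sum of $|U|^{d/\delta}$ over all nodes is $\lesssim N_c^{d/\delta}$.

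The sets $F\cap X'$ are disjoint and have size at most $\gamma|F|$. Summing over the children of one node therefore gives
\[
\Big(\sum|F'|^3\Big)^{1/3}\le\gamma^{2/3}|F|+2|S| .
\]
By Minkowski's inequality, with sums over all nodes,
\[
\sum|F|^3\lesssim\sum|S|^3\lesssim\sum\big(|U|^{d/\delta}+|F|^{d/\delta}+J^3\big).
\]
Since $d/\delta<3$, the middle term can be absorbed. We obtain
\begin{equation}\label{eq:fronts}
\sum(|F|+|S|)^3\lesssim N_c^{d/\delta}+N_cJ^4\lesssim h^{-d}.
\end{equation}
The same bound covers the sorting, because $|X|J^2\lesssim|U|J^2+|F|^3+J^3$.

\emph{Elimination.} We proceed from the leaves to the root. At a node, let $I$ consist of the unknowns it owns and those passed up by its children. In the current matrix these are coupled only to $I\cup F$. A congruence on $I$ brings the $I\times I$ block to the form $\diag(H_1,0)$ with $H_1$ invertible. We eliminate the first group, which changes only the $F\times F$ block. The rows of the second group have entries only in the columns $F$. After a further congruence on this group, at most $|F|$ of its rows are nonzero, and we pass their unknowns to the parent. For the zero rows, the right-hand side vanishes by consistency, and we set their unknowns to zero. Nothing is passed on at the root.

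Thus $|I|\le|S|+4(|F|+|S|)$. The work at a node, including the forward and backward substitution, is $O((|F|+|S|+1)^3)$. The lemma follows from \eqref{eq:fronts}.
\end{proof}

\begin{proposition}[Linear cost]\label{prop:cost}
Part {\rm(ii)} of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
The maps $G$, $\GG$, $I_h|_{\bS}$ and $\pi_h|_{\cS}$ have sparse matrices. Each column, and each of the functions $\zeta_k$ and $Z\varphi_t$, comes from a computation of bounded size. The integrals involved are integrals of polynomials over intersections of simplices with cubes. The sums over wavelet indices in \eqref{eq:intro-prec} and in $\Pi$ are compositions of such sparse matrices with fast wavelet transforms, their transposes and the inverses of \eqref{eq:symbols}. All of this costs $O(h^{-d})$.

The space $\VV_c$ is spanned by the basis of $\VV_\Gamma$ together with the functions \eqref{eq:generators}. Here each such function is placed in one field, and its coefficients for basis functions not supported in $\omega$ are deleted. Let $Y$ be the matrix whose columns are the nonzero vectors in this list. Basis functions are given length $h$, and the $I_h\Psi^{0,a}_{0z}$ are given length $1$.

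A column of length $\ell$ is supported within $O(\ell)$ of its centre. By \eqref{eq:retain}, \eqref{eq:generators} and (H4b), the centre lies within $O(\ell)$ of $\Gamma_{c\ell}$ for some $c\simeq1$. By (H4a), the columns therefore satisfy the counting hypothesis of Lemma~\ref{lem:nd}. A column of length $\ell$ has $O((\ell/h)^d)$ entries and is computed by local subdivision at that cost. If $M$ is a sparse matrix that couples only unknowns at distance $O(h)$, then in $Y^TMY$ this column is coupled to $O(1)$ columns of each length $\ell'\ge\ell$. Hence $Y$ and $Y^TMY$ are assembled in
\[
\lesssim\sum_\ell\ell^{-\delta}\,(\ell/h)^d\,\log(2/\ell)\lesssim h^{-d}
\]
operations. We have $P_c^{-1}f=Yy$ for any solution of the consistent system $Y^TPYy=Y^Tf$, and Lemma~\ref{lem:nd} applies to it.

It remains to solve $R_cp=g$ for $g\in\ran R_c$. This means finding $u=Yy$ and $p$ with $Y^T(Pu-B^Tp)=0$ and $Bu+Cp=g$. Let the subscript $\omega$ denote the components indexed by $\cK$. Let $E$ be the orthogonal projection onto $\ker C_\omega$. Both $E$ and $C_\omega^\dagger$ are block diagonal. We seek
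\[
p_\omega=C_\omega^\dagger(g_\omega-B_\omega Yy)+EB_\omega Yy',
\]
where
\begin{equation}\label{eq:coarse}
\begin{bmatrix}
Y^T(P+B_\omega^TC_\omega^\dagger B_\omega)Y&-Y^TB_\omega^TEB_\omega Y&-Y^TB_\Gamma^T\\
-Y^TB_\omega^TEB_\omega Y&0&0\\
-B_\Gamma Y&0&-C_\Gamma
\end{bmatrix}
\begin{bmatrix}y\\y'\\p_\Gamma\end{bmatrix}
=\begin{bmatrix}Y^TB_\omega^TC_\omega^\dagger g_\omega\\-Y^TB_\omega^TEg_\omega\\-g_\Gamma\end{bmatrix}.
\end{equation}
This system is consistent, because in any solution of $R_cp=g$ we may replace $Ep_\omega$ by its orthogonal projection onto $EB_\omega\VV_c$. Conversely, let \eqref{eq:coarse} hold. The vector $E(B_\omega u-g_\omega)$ lies in $EB_\omega\VV_c$, since $g\in\ran R_c$. It is orthogonal to that space by the second row, so it vanishes. With the other two rows this gives $R_cp=g$. The matrix of \eqref{eq:coarse} is assembled as above, and by (H4b) it satisfies the hypotheses of Lemma~\ref{lem:nd}.

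The computed $p$ differs from $R_c^\dagger g$ by an element of $\ker R_c$. Since $\Pi Q_0\subset\ran R_c$, the map $\Pi^T$ sends this difference into $Q_0^\perp$, where it has no effect.
\end{proof}

\section{Examples}\label{sec:ex}
In the examples, $r=\dist(\cdot,\Gamma)$ on $\Omega$, where $\Gamma$ is a compact set containing every $\partial\Omega_i$. If $\Gamma$ is a finite union of Lipschitz graphs, then (H4a) holds, because $d-1\le\delta$. In the plane it also holds for Ahlfors regular sets of dimension at most $5/3$, such as the Koch curve. Apart from the sets $\partial\Omega_i$, the mesh need not be fitted to $\Gamma$.

\subsection{A constant conductivity}
Consider \eqref{eq:darcy} with RT or BDM elements and an elementwise orthonormal basis of $Q_h$. Here $\sD=K^{-1}$, $\sB=1$ and $\sM=\sL=\sC=0$, and every weight $W=wI$ with $w\ge0$ is admissible. Then
\[
\sP_\lambda=K^{-1},\qquad\sP_\mu=\sR_\mu^{-1}=w+\ell_\mu^2/K .
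\]
This is a multilevel form of the identity $R^{-1}=W+(BA^{-1}B^T)^{-1}$, valid for surjective $B$ \cite{GG}. The choice $w=0$ gives the pressure Schur complement preconditioner. The choice $w=K^{-1}$ gives the scaled $H(\div)$ preconditioner, and $w=1$ gives the one proposed in \cite{BKMT}. All three use the same functions and the same coarse space.

\subsection{Jumps and degenerate coefficients}
Suppose that on each component of $\Omega\setminus\Gamma$ the conductivity is comparable, up to a fixed factor, to
\[
K_0+K_1\dist(x,\Gamma)^a,\qquad K_0>0,\quad K_1\ge0,\quad0\le a\le a_0 .
\]
The distance varies by at most a factor $3$ on the balls in \eqref{eq:slow}. So that condition holds with a constant independent of $K_0$ and $K_1$. These two numbers may be chosen freely on each component. This includes checkerboards of any contrast, and permeabilities that tend to zero like a power of the distance to an interface. No Muckenhoupt condition is required. More generally, \eqref{eq:slow} holds for any sum $\sum_tw_t(x)\sX_t$ in which the $\sX_t$ are constant semidefinite matrices and the scalar weights $w_t$ satisfy \eqref{eq:slow}.

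\subsection{Coupled problems}
After an implicit time step and a rescaling of the fluxes, a poroelastic medium with $n$ fluid networks has one displacement, $n$ fluxes and $n$ pressures. It has the form \eqref{eq:model} with
\[
\sD=\diag(0,K_1^{-1},\dots,K_n^{-1}),\quad
\sM=\diag(2\mu_s,2\nu_1,\dots,2\nu_n),\quad
\sL=\diag(\lambda_s,0,\dots,0),\quad
\sB=-\begin{bmatrix}\alpha&I\end{bmatrix}.
\]
Here $\mu_s>0$ and $\lambda_s\ge0$ are the Lam\'e parameters, $\nu_l\ge0$ are Brinkman viscosities, and $\alpha$ is the column of Biot coefficients. The matrix $\sC$ is the storage matrix plus the graph Laplacian of the exchange rates. The $\lambda_s$ term is discretized with $\div_h$, as in \eqref{eq:forms}. The case $n=1$, $\nu_1=\lambda_s=0$, $\sC=0$ with $P_2$, lowest-order RT and $P_0$ elements is the coupled test problem of \cite{BKMT}. A Stokes or Brinkman region has $m=n=1$. A mixture of fluids, all in the same viscous space, may have a full drag matrix $\sD$.

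Any finite number of such regions may be joined, and each field may have its own boundary conditions. Continuity of fluxes or velocities is imposed through $\VV$, or through multipliers in $\Lambda$. Beavers--Joseph--Saffman friction and membrane resistance belong to $A_\Gamma$. Flow in a fracture adds extra flux unknowns and further pressures in $\Lambda$. Provided that $P$ is definite, Theorem~\ref{thm:main}(i) is uniform in all these parameters, in the time step and in the number of networks. If $A$ is definite one may take $W=0$. Part (ii) applies whenever the interface discretization is local in the sense of (H4b).

\begin{remark}
Continuous pressures with a term $(\mathsf K\nabla p,\nabla q)$ in $C$, as in \cite{BHKMR}, can be treated too if $A$ is definite and $W=0$. Suppose that $\mathsf K=\sB_2\sD_2^{-1}\sB_2^T$, with $\sB_2$ constant on each subdomain and $\sD_2$ constant on each element. Add auxiliary vector fields with coefficients $\sD_2$ and $\sB_2$. Take them in a space of discontinuous piecewise polynomials containing $\nabla Q_h$, and couple them to all pressures through $-(u,\nabla q)$. This space satisfies (H2) with the $L^2$ projection as $I_h$. The operator $R$ of the enlarged system equals that of the original one, and its operator $P$ is block diagonal with first block $A$. If the enlarged system satisfies (H3), then Theorem~\ref{thm:main} approximates both exact blocks of the original system, and Lemma~\ref{lem:block} applies.
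\end{remark}

\section{Conclusion}\label{sec:concl}
For the systems \eqref{eq:forms} under (H1)--(H3), the conflict of scalings described in \cite{BKMT} can always be resolved. Every admissible weight $W$ leads to a uniform preconditioner of the form \eqref{eq:question}. The model enters only through the small matrices \eqref{eq:symbols} and a Galerkin problem on a parameter-free coarse space. Under (H4), the complete preconditioner has linear cost.

Several restrictions remain. The meshes are quasi-uniform and the systems are symmetric. Strong anisotropy is allowed only outside the bulk. If the coefficients vary strongly on the scale of the mesh throughout a region, the condition number is still bounded, but that region becomes part of the coarse problem and the cost estimate is lost. Finally, we have not estimated the size of the constants, which depend on the wavelets, or the effect of rounding errors at extreme parameter values.

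\begin{thebibliography}{99}
\bibitem{BKMT} T.~B{\ae}rland, M.~Kuchta, K.-A.~Mardal and T.~Thompson. An observation on the uniform preconditioners for the mixed Darcy problem. arXiv:1812.00653.
\bibitem{Bha} S.~S.~Bhattacharjee. Parameter-robust subspace correction with multiple semidefinite penalties. arXiv:2608.30265.
\bibitem{BBF} D.~Boffi, F.~Brezzi and M.~Fortin. \emph{Mixed Finite Element Methods and Applications}. Springer, 2013.
\bibitem{BHKMR} W.~M.~Boon, M.~Hornkj{\o}l, M.~Kuchta, K.-A.~Mardal and R.~Ruiz-Baier. Parameter-robust methods for the Biot--Stokes interfacial coupling without Lagrange multipliers. arXiv:2111.05653.
\bibitem{BKMR} W.~M.~Boon, M.~Kuchta, K.-A.~Mardal and R.~Ruiz-Baier. Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure. arXiv:2011.05236.
\bibitem{Bre} S.~C.~Brenner. Korn's inequalities for piecewise $H^1$ vector fields. \emph{Math. Comp.} 73, 2004.
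\bibitem{BHKMZ} A.~Budi\v{s}a, X.~Hu, M.~Kuchta, K.-A.~Mardal and L.~T.~Zikatanov. Algebraic multigrid methods for metric-perturbed coupled problems. arXiv:2305.06073.
\bibitem{CDF} A.~Cohen, I.~Daubechies and J.-C.~Feauveau. Biorthogonal bases of compactly supported wavelets. \emph{Comm. Pure Appl. Math.} 45, 1992.
\bibitem{DST} L.~Diening, J.~Storn and T.~Tscherpel. Fortin operator for the Taylor--Hood element. \emph{Numer. Math.} 150, 2022.
\bibitem{DR} I.~S.~Duff and J.~K.~Reid. The multifrontal solution of indefinite sparse symmetric linear equations. \emph{ACM Trans. Math. Software} 9, 1983.
\bibitem{EGLW} Y.~Efendiev, J.~Galvis, R.~Lazarov and J.~Willems. Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms. arXiv:1105.1131.
\bibitem{GG} G.~H.~Golub and C.~Greif. On solving block-structured indefinite linear systems. \emph{SIAM J. Sci. Comput.} 24, 2003.
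\bibitem{HKLR} E.~Henr\'iquez, M.~Kuchta, J.~J.~Lee and S.~Rhebergen. Preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes--Darcy system. arXiv:2604.22641.
\bibitem{HX} R.~Hiptmair and J.~Xu. Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces. \emph{SIAM J. Numer. Anal.} 45, 2007.
\bibitem{HKM} K.~E.~Holter, M.~Kuchta and K.-A.~Mardal. Robust preconditioning of monolithically coupled multiphysics problems. arXiv:2001.05527.
\bibitem{HKKLMR} Q.~Hong, J.~Kraus, M.~Kuchta, M.~Lymbery, K.-A.~Mardal and M.~E.~Rognes. Robust approximation of generalized Biot--Brinkman problems. \emph{J. Sci. Comput.} 93, 2022.
\bibitem{HKLP} Q.~Hong, J.~Kraus, M.~Lymbery and F.~Philo. Conservative discretizations and parameter-robust preconditioners for Biot and multiple-network flux-based poroelastic models. arXiv:1806.00353.
\bibitem{HKMW} X.~Hu, M.~Kuchta, K.-A.~Mardal and X.~Wang. Parameter-robust preconditioner for Stokes--Darcy coupled problem with Lagrange multiplier. arXiv:2503.19261.
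\bibitem{KM} B.~N.~Khoromskij and J.~M.~Melenk. Boundary concentrated finite element methods. \emph{SIAM J. Numer. Anal.} 41, 2003.
\bibitem{Kuz} Yu.~A.~Kuznetsov. Efficient iterative solvers for elliptic finite element problems on nonmatching grids. \emph{Russian J. Numer. Anal. Math. Modelling} 10, 1995.
\bibitem{LR} P.~G.~Lemari\'e-Rieusset. Analyses multi-r\'esolutions non orthogonales, commutation entre projecteurs et d\'erivation et ondelettes vecteurs \`a divergence nulle. \emph{Rev. Mat. Iberoamericana} 8, 1992.
\bibitem{LRT} R.~J.~Lipton, D.~J.~Rose and R.~E.~Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{MW} K.-A.~Mardal and R.~Winther. Preconditioning discretizations of systems of partial differential equations. \emph{Numer. Linear Algebra Appl.} 18, 2011.
\bibitem{SW} W.~D.~Smith and N.~C.~Wormald. Geometric separator theorems and applications. In \emph{Proc. 39th IEEE Symposium on Foundations of Computer Science}, 1998.
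\bibitem{Xu} J.~Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. \emph{Computing} 56, 1996.
\bibitem{Zul} W.~Zulehner. Nonstandard norms and robust estimates for saddle point problems. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\end{thebibliography}

\end{document}
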